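# The memory of on-line nonparametric estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kalman-type tracking estimators surveyed by Khasminskii (2004) attain the optimal nonparametric rates while storing only a few real numbers. We ask how much any on-line estimator, linear or not, has to store. Memory is measured by the number of states, and the update rule may be randomized and may depend on time. The signal lies in a bounded Hölder ball of arbitrary order $\beta>0$, and errors are measured on the second half of the observation interval.

For equidistant regression with Gaussian errors we find, up to a constant factor, the least number of states that permits the optimal rate of the pointwise quadratic risk. For integer $\beta$ it is $n^{\beta(\beta+3)/(4\beta+2)}$. For the uniform error, guaranteed with probability $1-n^{-2}$, we find the whole trade-off between memory and accuracy, up to logarithmic factors. In the white noise model, with memory counted only at freely chosen update times, we find the whole trade-off for the quadratic risk, up to constant factors.

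MSC: 62G08, 62G20, 62L12, 68Q17.

Keywords: on-line estimation, finite memory, nonlinear filter, minimax rate.

## 1 On-line estimation with finite memory in a Gaussian white noise model

Suppose that we observe the process
$$dX(t)=S(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1, \tag{1.1}$$
where $W$ is a standard Wiener process. Let $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. The signal belongs to the class $\Sigma(\beta,L)$ defined by
$$|S^{(j)}(t)|\le L\quad(0\le j\le k),\qquad |S^{(k)}(t)-S^{(k)}(s)|\le L|t-s|^\alpha .$$
We take a bounded class because finitely many states cannot follow an unbounded one. Positive constants $c,C,c_i,C_i$ depend only on $\beta$ and $L$ unless stated otherwise. We write $u\asymp v$ for $cv\le u\le Cv$.

The best accuracy of estimation of $S(t)$ has order $\varepsilon^{2\beta/(2\beta+1)}$ (Ibragimov and Khasminskii, 1981). Chow *et al.* (1997) attained it with a recursive filter that keeps only the current estimates of $S,\dots,S^{(k)}$. Khasminskii and Liptser (2002) did the same for regression, and Khasminskii (2004) surveys this work. The purpose of these filters is to discard the past. This raises the converse question: how much of the past must be kept, and what accuracy remains possible if less is kept?

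An estimator need not report derivatives, it can encode its knowledge in any way, and it can measure again what it has forgotten. A lower bound must allow for all of this. Since one real number can encode the entire past, we count states rather than real variables.

Our main results, Theorems 2.1 and 2.2, concern Gaussian regression, where memory is counted after every observation. We begin with the model (1.1), which isolates one of the two reasons why memory is needed.

An *$M$-state estimator* has deterministic update times $0=s_0<s_1<\dots<s_m=1$ and states $Z_i\in\{1,\dots,M\}$. The state $Z_i$ is computed from $Z_{i-1}$, the increments $X(t)-X(s_{i-1})$ for $t\in[s_{i-1},s_i]$, and fresh random numbers. The rule is arbitrary and may depend on $i$. On $[s_i,s_{i+1})$ the estimate is $\widehat S(t)=\psi(t,Z_i)$, and we may assume $|\psi|\le L$. Let $M_\varepsilon(\delta)$ be the least $M$ for which some such estimator satisfies
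$$\sup_{S\in\Sigma(\beta,L)}\ \sup_{1/2\le t<1}E_S\big(\widehat S(t)-S(t)\big)^2\le\delta^2 .$$

Put
$$J(\tau,\delta)=\prod_{j=0}^k\max\{1,\tau^j/\delta\}.$$
For $\tau,\delta\le1$ this is the same as
$$J(\tau,\delta)=\max_{0\le l\le k}\tau^{l(l+1)/2}\delta^{-l-1}. \tag{1.2}$$

**Theorem 1.1** *If $C_1\varepsilon^{2\beta/(2\beta+1)}\le\delta\le1$ with $C_1$ large enough, then*
$$M_\varepsilon(\delta)\asymp J(\varepsilon^2/\delta^2,\delta).$$

**Remark 1.2** It takes time $\tau=\varepsilon^2/\delta^2$ to notice a shift of size $\delta$. Up to constants, $J(\tau,\delta)$ is the number of signals that can be told apart at accuracy $\delta$ on an interval of this length. Thus the state has to describe the signal for a time $\tau$ ahead.

We use two lemmas. Let $I$ be an interval of length $\tau$ that starts at an update time or contains no update time. Write $P_{S,z}$ for the law of the estimator on $I$ when it enters $I$ in state $z$, and put
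$$\mathcal L_S=\varepsilon^{-2}\int_I(\widehat S-S)^2dt .$$
The first lemma says that an estimator learns little while it remains accurate. It rests on the familiar identity between causal squared error and relative entropy (Duncan, 1970; see also No and Weissman, 2014).

**Lemma 1.3** *For every state $z$, every probability measure $\pi$ on bounded signals and every $\Lambda>0$,*
$$\pi\{S:E_{S,z}\mathcal L_S\le\Lambda\}\le4e^\Lambda\sup_{y\in L_2(I)}\pi\Big\{S:\int_I(S-y)^2dt\le2\Lambda\varepsilon^2\Big\}.$$

*Proof.* Start the estimator at $z$ and feed it with its own output, that is, with $dX=\widehat S\,dt+\varepsilon\,dW$. The resulting law $Q$ does not depend on $S$. The Cameron–Martin formula, applied between successive updates, gives
$$\mathrm{KL}(P_{S,z}\,\|\,Q)=\tfrac12E_{S,z}\mathcal L_S .$$
Suppose that $E_{S,z}\mathcal L_S\le\Lambda$, and let $A_S=\{\mathcal L_S\le2\Lambda\}$. Then $P_{S,z}(A_S)\ge1/2$. The inequality $P(A)\log(1/Q(A))\le \mathrm{KL}(P\|Q)+\log2$ yields $Q(A_S)\ge e^{-\Lambda}/4$. So the left side of the assertion is at most $4e^\Lambda\int Q(A_S)\,\pi(dS)$, and Fubini's theorem completes the proof. □

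From now on $\pi$ is the uniform distribution on the polynomials $\sum_{j\le k}\theta_jt^j$ with $\max_j|\theta_j|\le c_0$. Here $c_0$ is so small that all of them lie in $\Sigma(\beta,L/2)$.

**Lemma 1.4** *Let $I\subset[0,1]$ be an interval of length $\tau$, let $y$ be a function on $I$, and let $\eta>0$. The polynomials whose mean square distance from $y$ on $I$ is at most $\eta^2$ have $\pi$-measure at most $C/J(\tau,\eta)$. The same holds, with $\tau=T/n$, for the mean over $T\ge k+1$ consecutive points of the grid $\{i/n:1\le i\le n\}$.*

*Proof.* Let $q$ be the difference of two such polynomials, and let $t_*$ be the left end of the window. Equivalence of norms on polynomials of degree at most $k$ gives
$$|q^{(j)}(t_*)|\le C\min\{1,\eta\tau^{-j}\}.$$
In the discrete case $C$ is uniform in $T$, because the rescaled Gram matrices are positive definite and converge to a positive definite limit. Finally, the map from $\theta$ to the Taylor coefficients at $t_*$ has determinant one. □

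*Proof of Theorem 1.1.* Put $\tau=\varepsilon^2/\delta^2$, so that $\tau\le C_1^{-2}\le1/4$. If $[1/2,3/4]$ contains an update time, let $I$ start there. Otherwise let it start at $1/2$. Each polynomial $S$ in the support of $\pi$ has $E_S\mathcal L_S\le1$, so $E_{S,z}\mathcal L_S\le1$ for some $z$. The two lemmas give $1\le CM/J(\tau,\delta)$.

For the upper bound, update at the multiples of $h=K\tau$, where $K\ge1$. Projecting the observations of the last step onto the polynomials of degree at most $k$ estimates each $h^jS^{(j)}(s_i)$ with mean square error at most $C(h^{2\beta}+\varepsilon^2/h)$. Clip this estimate to $[-Lh^j,Lh^j]$ and round it towards zero to a multiple of $\delta/K$. Report the corresponding Taylor polynomial during the next step.

The risk is at most $C(h^{2\beta}+\delta^2/K)$. Choose first $K$ and then $C_1$ large. Then the risk is at most $\delta^2$, we have $h\le1/2$, and the number of states is at most $CJ(\tau,\delta)$. □

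## 2 On-line estimation of a regression function with finite memory

Theorem 1.1 does not count the work done between updates. The regression model allows us to count that as well. Let
$$X_i=f(t_i)+\xi_i,\qquad t_i=i/n,\qquad i=1,\dots,n, \tag{2.1}$$
where $f\in\Sigma(\beta,L)$ and the $\xi_i$ are independent standard Gaussian variables. An *$M$-state estimator* is a recursion
$$Z_i=\varphi_i(Z_{i-1},X_i,\omega_i)\in\{1,\dots,M\},\qquad \widehat f_i=\psi_i(Z_i).$$
The $\omega_i$ are independent random numbers, and $\varphi_i,\psi_i$ are arbitrary measurable maps. Dependence on $i$ amounts to observing the design point together with $X_i$.

Put $i_0=\lceil n/2\rceil$. Let $M_n(\delta)$ be the least $M$ that permits
$$\sup_{f\in\Sigma(\beta,L)}\ \max_{i\ge i_0}E_f\big(\widehat f_i-f(t_i)\big)^2\le\delta^2. \tag{2.2}$$
Let $M_n^*(\delta)$ be the least $M$ that permits
$$\sup_{f\in\Sigma(\beta,L)}P_f\Big(\max_{i\ge i_0}|\widehat f_i-f(t_i)|>\delta\Big)\le n^{-2}. \tag{2.3}$$
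With unrestricted memory, the optimal pointwise and uniform rates are $n^{-\beta/(2\beta+1)}$ and $(\log n/n)^{\beta/(2\beta+1)}$ (Stone, 1980, 1982). Define
$$\mu(\beta)=\frac{1}{2\beta+1}\Big(\beta+\sum_{j=0}^k(\beta-j)\Big).$$

**Theorem 2.1** *For every sufficiently large constant $B$ and all sufficiently large $n$,*
$$M_n\big(Bn^{-\beta/(2\beta+1)}\big)\asymp n^{\mu(\beta)},$$
*where the constants may depend on $B$. The upper bound is attained by an estimator that also tracks the derivatives: for $t_i\ge Cn^{-1/(2\beta+1)}\log n$,*
$$\sup_{f\in\Sigma(\beta,L)}\sum_{j=0}^kn^{\frac{2(\beta-j)}{2\beta+1}}E_f\big(\widehat f_i^{(j)}-f^{(j)}(t_i)\big)^2\le C. \tag{2.4}$$
*For the upper bound it is enough that the errors be independent and centred, with variances at most one.*

Next put $b=\min(\beta,1)$ and
$$\Phi_n(\delta)=\max\Big\{\frac1\delta,\ \ \frac1{n\,\delta^{4+1/b}},\ \ \max_{2\le l\le k}\frac1{n^{l(l+1)/2}\,\delta^{\,l^2+2l+2}}\Big\}.$$
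The last term is absent when $k<2$.

**Theorem 2.2** *There are constants $c_1,C_1$ such that, for all sufficiently large $n$ and all $\delta$ with $C_1(\log n/n)^{\beta/(2\beta+1)}\le\delta\le c_1$,*
$$c\,\Phi_n(\delta)\le M_n^*(\delta)\le C(\log n)^C\,\Phi_n(\delta).$$

**Remark 2.3** Theorem 2.1 determines the necessary number of bits up to an additive constant: it is $\mu(\beta)\log_2n+O(1)$. For $\beta=1,2,3$ the numbers of states have orders $n^{2/3}$, $n$ and $n^{9/7}$.

Consider any rate-optimal recursive filter, however nonlinear, that runs on $d$ registers of $a\log_2n$ bits each. It must have $ad\ge\mu(\beta)>\beta/4$. At such precision, the linear growth of the dimension of the tracking filter with $\beta$ is therefore unavoidable.

For comparison, storing each register of the Khasminskii–Liptser filter to the resolution of its gain takes about $\sum_{j\le k}\frac{2\beta-j}{2\beta+1}\log_2n$ bits. This agrees with the minimum for $\beta\le1$ and approaches three times the minimum as $\beta\to\infty$.

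**Remark 2.4** Fix $x>0$. By Theorem 2.2 and the classical lower bound, the best accuracy in (2.3) with $n^x$ states is $n^{-r(x)+o(1)}$, where
$$r(x)=\min\Big\{x,\ \ \frac{x+1}{4+1/b},\ \ \min_{2\le l\le k}\frac{x+l(l+1)/2}{l^2+2l+2},\ \ \frac\beta{2\beta+1}\Big\}.$$
Thus memory limits the smoothness that can be exploited. With $\log_2n$ bits the exponent is $2/5$ for all $\beta\ge2$. With $2\log_2n$ bits it is $17/37$ for all $\beta\ge17/3$.

Finite-memory inference about a constant parameter goes back to Cover (1969) and Hellman and Cover (1970). Leighton and Rivest (1986) showed that a time-homogeneous randomized automaton needs of the order of $\delta^{-2}$ states to estimate a probability with accuracy $\delta$. Time-dependent rules are much more powerful. For these, Braverman *et al.* (2020, 2021) studied the detection of a bias $n^{-\gamma}$ in $n$ coin tosses. The second paper locates the passage from logarithmically to polynomially many states at $\gamma=1/3$. See Wu *et al.* (2026) for recent work on finite-state mean estimation.

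In nonparametric regression, Quan and Lin (2022) give memory bounds for one-pass estimation of a whole function. A tracking estimator reports only the current value, so the size of its output accounts only for the term $1/\delta$ in $\Phi_n(\delta)$.

The exponent $\mu(\beta)$ comes from a product. At the optimal rate, the estimator needs $J(1/(n\delta^2),\delta)$ descriptions of the near future. For each description it needs a further $1/\delta$ states to test it against the data. The next section supplies the tool for this second factor.

## 3 Sensitivity of an estimator with few states

Fix $0\le i<m\le n$, a law for $Z_i$, and sets of states $G_i,\dots,G_m$. Run the estimator from index $i$ to index $m$, and put
$$A=\{Z_s\in G_s\text{ for }i\le s\le m\},\qquad \Gamma=\sum_{s=i}^{m-1}|G_s|,\qquad H(f)=-\log P_f(A).$$
We assume that $P_f(A)>0$ for one $f$, and hence for all $f$.

**Lemma 3.1** *Let $d=\max_{i<s\le m}|f(t_s)-g(t_s)|$. With an absolute constant $C_0$,*
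$$|H(f)^{1/3}-H(g)^{1/3}|\le C_0\,d\,\Gamma^{1/3}, \tag{3.1}$$
$$|H(f)^{1/2}-H(g)^{1/2}|\le d\,(m-i)^{1/2}. \tag{3.2}$$

Inequality (3.2) is standard. The cube root in (3.1) corresponds to the threshold of Braverman *et al.* (2021). We need a form that loses no logarithm and applies to rare events.

*Proof.* Fix the regression function, write $\widetilde P=P(\,\cdot\mid A)$, and let
$$v_s(z)=P(Z_u\in G_u\text{ for }s\le u\le m\mid Z_s=z).$$
Under $\widetilde P$ the states still form a Markov chain. Given $Z_s=z$, the pair $(\xi_{s+1},Z_{s+1})$ has density $r=v_{s+1}(Z_{s+1})/v_s(z)$ with respect to its original law.

Consider the pairs $(s,z)$ with $i\le s<m$ and $p=\widetilde P(Z_s=z)>0$. There are at most $\Gamma$ of them, and unlabelled sums below run over these pairs. For each pair write $\xi=\xi_{s+1}$ and define
$$x=|E\xi r|,\qquad D=E\,r\log r,\qquad U=E\,r\log^+r,$$
where $E$ is the original expectation given $Z_s=z$. Note that $U\ge D\ge0$. We claim that
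$$\sum pD\le H,\qquad \sum p^2U\le H,\qquad x^2\le2D,\qquad x^3\le CUD. \tag{3.3}$$

*First inequality.* Under $\widetilde P$ the process $Y_s=\log v_s(Z_s)$ is a submartingale with conditional mean increments $D$, and $Y_m=0$. Hence
$$\sum pD=-\widetilde EY_i\le\log\widetilde E\,[1/v_i(Z_i)]\le H .$$

*Second inequality.* Let $(Z',Y')$ be an independent copy of $(Z,Y)$ under $\widetilde P$. Then $\max(Y_s,Y_s')$ is a submartingale whose total expected increase is at most $-\widetilde EY_i\le H$. The event $Z_s=Z_s'=z$ has probability $p^2$. On this event, by Jensen's inequality, the conditional mean increment is
$$\widetilde E\max(\log r,\log r')\ge\widetilde E\max(\log r,D)\ge U .$$

*Third inequality.* The entropy inequality gives $\lambda E\xi r\le D+\lambda^2/2$ for all real $\lambda$.

*Fourth inequality.* If $D=0$ or $D\ge1$, it follows from the third. Let $0<D<1$ and put $w=\sqrt r-1$. Then
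$$Ew^2\le D,\qquad E|w|\le E|r-1|=2E(r-1)^+\le2U.$$
Since $E\xi=0$ and $r-1=2w+w^2$, Hölder's inequality gives
$$x\le2\big(E|\xi|^3\,E|w|\,Ew^2\big)^{1/3}+E|\xi|w^2\le C(UD)^{1/3}+E|\xi|w^2 .$$
By $w^2\le r+1$ and Young's inequality,
$$|\xi|w^2\le(r\log r-r+1)+2e^{|\xi|}.$$
The bracket is nonnegative and has mean $D$. Using this bound only on $\{|\xi|>\ell\}$, we obtain
$$E|\xi|w^2\le\ell D+D+2\ell^{-2}E\xi^2e^{|\xi|}.$$
With $\ell=D^{-1/3}$ the right side is at most $CD^{2/3}\le C(UD)^{1/3}$. This proves (3.3).

The function $H$ is smooth in the values $f(t_s)$, and $\partial H/\partial f(t_s)=-\widetilde E\xi_s$. By (3.3) and Hölder's inequality,
$$\sum_{s=i+1}^m\Big|\frac{\partial H}{\partial f(t_s)}\Big|\le\sum px\le C\sum(p^2U)^{1/3}(pD)^{1/3}\le CH^{2/3}\Gamma^{1/3}.$$
The Cauchy–Schwarz inequality also gives $\sum px\le\sqrt{2(m-i)H}$. Integrating these bounds along the segment from $f$ to $g$ proves (3.1) and (3.2). □

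## 4 Lower bounds for the regression model

Conditioning on $Z_s=z$ always means starting the recursion from $z$, so it is defined for every state. In both theorems $Ln^{-b}\le\delta$ for large $n$. Hence a function in $\Sigma(\beta,L)$ changes by at most $\delta$ between neighbouring design points.

Put
$$T=\lceil C_2\,n\,\delta^{1/\beta}\rceil,\qquad \phi_i(t)=8\delta\,\big(n(t-t_i)_+/T\big)^\beta .$$
Choose $C_2$ so large that $\phi_i\in\Sigma(\beta,L/2)$. For $f$ in the support of $\pi$, the function $f+\phi_i$ belongs to $\Sigma(\beta,L)$. It gives the same law of $Z_i$ as $f$ does, and it differs from $f$ by $8\delta$ at $t_{i+T}$.

*Proof of the lower bound in Theorem 2.1.* Let (2.2) hold with $\delta=Bn^{-\beta/(2\beta+1)}$. Constants may now depend on $B$, and $T\delta^2\asymp1$. Define
$$\mathcal L_s=\sum_{u=s}^{s+T-1}\big(\widehat f_u-f(t_{u+1})\big)^2 .$$

The model (2.1) is obtained from (1.1) by taking $\varepsilon=n^{-1/2}$, update times $t_i$, and the step signal equal to $f(t_{u+1})$ on $[t_u,t_{u+1})$. Therefore Lemmas 1.3 and 1.4 give
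$$\pi\{f:E_f(\mathcal L_s\mid Z_s=z)\le\Lambda\}\le\frac{Ce^\Lambda}{J\big(T/n,\sqrt{2\Lambda/T}\big)}. \tag{4.1}$$

Take $\Lambda=80T\delta^2$. For $i_0\le s<i_0+T$ let
$$G_s(f)=\{z:E_f(\mathcal L_s\mid Z_s=z)\le\Lambda\}.$$
Let $G_{i_0+T}(f)$ consist of the states whose output is within $4\delta$ of $f(t_{i_0+T})$. Define $A$ and $\Gamma(f)$ from these sets as in Section 3. By (4.1),
$$\int\Gamma(f)\,\pi(df)\le\frac{CTM}{J(T/n,\delta)}. \tag{4.2}$$

For $i_0\le s<i_0+T$, the variable $E_f(\mathcal L_s\mid Z_s)$ is bounded by the nonnegative martingale
$$E_f(\mathcal L_{i_0}+\mathcal L_{i_0+T}\mid Z_0,\dots,Z_s),$$
whose mean is at most $8T\delta^2$. The inequalities of Doob and Chebyshev give
$$P_f(A)\ge1-\tfrac1{10}-\tfrac1{16}>\tfrac45 .$$
Under $g=f+\phi_{i_0}$, the event $A$ entails an error of at least $4\delta$, so $P_g(A)\le1/16$. By (3.1), $\Gamma(f)\ge c\delta^{-3}$ for every $f$ in the support of $\pi$. Comparison with (4.2) yields
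$$M\ge\frac{c\,J(T/n,\delta)}{T\delta^3}\asymp n^{\mu(\beta)}.\qquad\square$$

For larger $\delta$ the estimator may learn slowly, or only occasionally, and the factor $e^\Lambda$ makes this argument ineffective. We show instead that an estimator which postpones learning must remember correspondingly more.

*Proof of the lower bound in Theorem 2.2.* Let (2.3) hold and put $N=\lfloor\delta^{-2}\rfloor$. For small $c_1$ and large $n$ we have $T\le n/8$ and $k+1\le N\le n/8$. Lemma 3.1 has the following consequence for large $n$.

**(R)** *Suppose that $P_f(A)\ge1/(2n)$ and $d\le8\delta$, and that either $\Gamma\le2\delta^{-3}$ or $m-i\le N$. Then $P_g(A)>n^{-3/2}$.*

Indeed, in either case $H(g)\le\log n+C(\log n)^{2/3}$.

*Step 1. The states used for a given function.* Fix $f$ in the support of $\pi$. Call $z$ *safe for $f$ at index $i\ge i_0$* if
$$P_f\Big(\max_{s\ge i}|\widehat f_s-f(t_s)|>\delta\ \Big|\ Z_i=z\Big)\le n^{-3/2}.$$
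The output of a safe state is within $\delta$ of $f(t_i)$. By (2.3) and the Markov property at the first unsafe state, the probability of meeting an unsafe state at some $i\ge i_0$ is at most $n^{-1/2}$.

Define sets $G_i(f)$ backwards in $i$. Let $G_n(f)$ be the set of safe states at index $n$. For $i_0\le i<n$, let $G_i(f)$ consist of the safe states $z$ with
$$P_f\big(Z_s\in G_s(f)\text{ for }i<s\le n\mid Z_i=z\big)\ge\frac1{2n}. \tag{4.3}$$
For each $i<n$, the probability that $Z_i$ is safe and $i$ is the last index with $Z_i\notin G_i(f)$ is at most $1/(2n)$. Consequently
$$P_f\big(Z_i\in G_i(f)\text{ for all }i\ge i_0\big)\ge1-n^{-1/2}-\tfrac14\ge\tfrac12. \tag{4.4}$$
Write $w_i(f)=|G_i(f)|$. By (4.4), $w_i(f)\ge1$.

*Step 2. The estimator must keep learning.* For $i_0\le i\le n-T$,
$$\sum_{s=i}^{i+T-1}w_s(f)>\delta^{-3}. \tag{4.5}$$
Otherwise, by (4.4), we could apply (R) to the sets $G_i(f),\dots,G_{i+T}(f)$ and to $g=f+\phi_i$. Under $g$, the error at index $i+T$ would then be at least $7\delta$ with probability greater than $n^{-3/2}$. This contradicts (2.3).

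*Step 3. A state determines the function until enough further states have been used.* For $i_0\le i\le n-N$, let $T_i(f)$ be the largest value of $m-i$, with $m\le n$, for which
$$m-i\le N\qquad\text{or}\qquad\sum_{i<s<m}w_s(f)\le\delta^{-3}. \tag{4.6}$$
Thus $T_i(f)\ge N$. Suppose that $z\in G_i(f)\cap G_i(g)$, where $f$ and $g$ are in the support of $\pi$. We claim that
$$|f(t_s)-g(t_s)|\le2\delta\qquad\text{for }i\le s\le i+T_i(f). \tag{4.7}$$

This holds at $s=i$, since the output of $z$ is within $\delta$ of both values. Suppose that it first fails at $s=m$. Then (4.6) holds for $m$, and $|f-g|\le8\delta$ at $t_i,\dots,t_m$.

Start the recursion from $z$ and use the sets $\{z\},G_{i+1}(f),\dots,G_m(f)$. By (4.3) and (R), the resulting event has probability greater than $n^{-3/2}$ under $g$. On this event $\widehat f_m$ is within $\delta$ of $f(t_m)$, and hence more than $\delta$ from $g(t_m)$. This is impossible because $z$ is safe for $g$. So (4.7) holds.

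By (4.7) and Lemma 1.4, whenever $z\in G_i(f)$ we have
$$\pi\{g:z\in G_i(g)\}\le\frac C{J(T_i(f)/n,\delta)} .$$
It follows that the integral of $J(T_i(f)/n,\delta)$ over $\{f:z\in G_i(f)\}$ is at most $C$. Summing over $z$ gives
$$\int w_i(f)\,J\big(T_i(f)/n,\delta\big)\,\pi(df)\le CM,\qquad i_0\le i\le n-N. \tag{4.8}$$

*Step 4. Counting.* Since $J\ge1/\delta$, inequality (4.8) gives $\int w_i\,d\pi\le CM\delta$. With $w_i\ge1$ this yields $M\ge c/\delta$. With (4.5) it yields
$$M\ge\frac c{T\delta^4}\ge\frac c{n\,\delta^{4+1/\beta}}.$$
This settles the case $\beta\le1$.

Now let $1\le l\le k$. By (1.2) and $T_i\ge N$,
$$J(T_i/n,\delta)\ge\delta^{-l-1}(N/n)^{l(l+1)/2}\,T_i/N. \tag{4.9}$$
Fix $f$ and an index $m$ with $i_0+T\le m\le n-N$. Let $i(m)$ be the largest $i$ for which $\sum_{s=i}^{m-1}w_s>\delta^{-3}$. By (4.5), $i(m)$ exists and is at least $i_0$. Every $i$ with $i(m)\le i<m$ satisfies (4.6), so $i<m\le i+T_i$. There are at least $n/4$ choices of $m$. Counting the pairs $(i,m)$ with weight $w_i$, we get
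$$\sum_{i=i_0}^{n-N}w_iT_i\ge\sum_m\ \sum_{i=i(m)}^{m-1}w_i\ge\frac n{4\delta^3}. \tag{4.10}$$

Sum (4.8) over $i$ and use (4.9) and (4.10). This gives
$$M\ge\frac{c\,\delta^{-l-1}(N/n)^{l(l+1)/2}}{N\delta^3}\asymp\frac1{n^{l(l+1)/2}\,\delta^{\,l^2+2l+2}} .$$
For $l=1$ this is the second term of $\Phi_n(\delta)$, since $b=1$. The values $l\ge2$ give the remaining terms. □

## 5 A tracking estimator with few states

The estimator stores Taylor coefficients on a grid, as in Kolmogorov and Tikhomirov (1959), and tests them with a single accumulator. The mesh is enlarged when the signal is lost and reduced when it is found. This device comes from quantized control (Brockett and Liberzon, 2000; Nair and Evans, 2004). Coarse grids have few points, so storing the mesh costs only a constant factor.

**The recursion.** Choose a resolution $\eta\le1$ and a block length $N\ge\eta^{-2}$. A *cycle* consists of $k+1$ consecutive blocks of $N$ observations and has duration $h=(k+1)N/n$. We require
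$$h^\beta\le\eta. \tag{5.1}$$
Let $\Delta_*$ be the smallest number of the form $2^j\eta$ that is at least $\max(2L,1)$. Two constants will be fixed below: $\lambda$, a power of two, and $R$.

At the start $t$ of a cycle the estimator holds a mesh $\Delta\in\{\eta,2\eta,\dots,\Delta_*\}$ and a vector $a\in\Delta\mathbb Z^{k+1}$ with $|a_j|\le Lh^j$. Initially $\Delta=\Delta_*$ and $a=0$. Let
$$q_a(x)=\sum_{j=0}^ka_jx^j/j!\,.$$
For $0\le x<1$, the estimate of $f^{(j)}(t+xh)$ is $h^{-j}q_a^{(j)}(x)$. A cycle proceeds as follows.

1. Each residual $X_i-q_a((t_i-t)/h)$ is rounded at random, without bias, to one of the two neighbouring multiples of $\Delta/\eta$. The rounded residuals are summed within each block.
2. If a partial sum exceeds $RN\Delta$ in absolute value, an *overflow* is recorded and the rest of the cycle is ignored. Otherwise, at the end of the block, the sum divided by $N$ is rounded towards zero to a multiple of $\Delta$ and stored.
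3. If there was no overflow, add to $q_a$ the polynomial of degree at most $k$ whose block means are the stored values, and put $\Delta'=\max(\Delta/2,\eta)$. After an overflow, keep $q_a$ and put $\Delta'=\min(\lambda\Delta,\Delta_*)$.
4. Take the $j$-th derivative of the resulting polynomial at $x=1$, clip it to $[-Lh^j,Lh^j]$, and round it towards zero to a multiple of $\Delta'$. This is $a_j'$.

The polynomial added in step 3 is unique. Its coefficients are bounded by a constant times the largest absolute stored value, uniformly in $N$. Indeed, the block means of a polynomial $q$ are the values at $x=0,\frac1{k+1},\dots,\frac k{k+1}$ of
$$\bar q(x)=\frac1N\sum_{i=1}^Nq\Big(x+\frac i{(k+1)N}\Big),$$
and the map $q\mapsto\bar q$ is triangular, with unit diagonal and bounded entries.

**The number of states.** For a given $\Delta$, the number of vectors $a$ is at most
$$\prod_{j=0}^k(1+2Lh^j/\Delta)\le C(\eta/\Delta)\,J(h,\eta).$$
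Hence there are at most $CJ(h,\eta)$ pairs $(\Delta,a)$. The accumulator takes at most $2RN\eta+1$ values. The stored means and the overflow flag take a bounded number of values. Thus
$$M\le CN\eta\,J(h,\eta). \tag{5.2}$$

**The error.** Let $\rho=\max_j|a_j-h^jf^{(j)}(t)|$, so that $\rho\le2L$. Taylor's formula and (5.1) give
$$|q_a^{(j)}(x)-h^jf^{(j)}(t+xh)|\le3\rho+L\eta,\qquad0\le x\le1. \tag{5.3}$$

Call a cycle *regular* if, in each block, all partial sums of the noise plus the rounding error are at most $N\Delta$ in absolute value. Ignored observations are included in this definition. Given the past, these summands are independent and centred, with variances at most $2(\Delta/\eta)^2$. By Kolmogorov's inequality, a block violates the condition with probability at most
$$2/(N\eta^2). \tag{5.4}$$
For Gaussian noise, Hoeffding's lemma and the exponential maximal inequality give the bound
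$$2\exp(-N\eta^2/4). \tag{5.5}$$

**Lemma 5.1** *One can choose $\kappa,\lambda,R,C_3$, depending only on $\beta$ and $L$, with the following property. Let*
$$V=\max\Big\{\Delta,\frac{\rho^2}{4\kappa^2\Delta}\Big\},$$
*and let $V'$ be its value at the start of the next cycle. Then $V'\le\max(V/2,\eta)$ after a regular cycle, and $V'\le C_3V$ after any cycle. Moreover, $\rho\le2\kappa V$.*

*Proof.* After a regular cycle without overflow, the block means of the corrected polynomial are within $2\Delta$ of those of $f$. They are therefore within $(2+L)\Delta$ of those of the Taylor polynomial of $f$. Clipping does not increase the error. Together with (5.3), this gives a constant $\kappa\ge1$, independent of $\lambda$ and of $R\ge1$, such that
$$\begin{aligned}
\rho'&\le\kappa\Delta&&\text{after a regular cycle without overflow,}\\
\rho'&\le\kappa(\rho+R\Delta)&&\text{after any cycle without overflow,}\\
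\rho'&\le\kappa(\rho+\Delta')&&\text{after an overflow.}
\end{aligned}$$
Take $\lambda\ge8\kappa^2$ and $R=4\max(\lambda,L+1)$. Since $\Delta/2\le\Delta'\le\lambda\Delta$, the last two bounds imply $V'\le C_3V$.

After a regular cycle without overflow we have $\rho'\le2\kappa\Delta'$. Hence $V'=\Delta'\le\max(V/2,\eta)$.

An overflow in a regular cycle implies $3\rho+L\eta+\Delta>R\Delta$, by (5.3). So $\rho\ge R\Delta/4\ge\lambda\Delta$. In particular $\lambda\Delta\le2L\le\Delta_*$, which gives $\Delta'=\lambda\Delta\le\rho$ and $\rho'\le2\kappa\rho$. Therefore
$$V'\le\frac{\rho^2}{\lambda\Delta}\le\frac V2 .$$

Finally, $V$ is at least the geometric mean of its two terms, which is $\rho/(2\kappa)$. □

*Proof of the upper bound in Theorem 2.1.* If $N\eta^2\ge8(k+1)C_3^2$, then Lemma 5.1 and (5.4) give
$$E(V')^2\le\tfrac12EV^2+\eta^2 .$$
Initially $V\le C$. Thus $E\rho^2\le C\eta^2$ after $C\log(2/\eta)$ cycles and in all later cycles.

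Take $N=\lceil n^{2\beta/(2\beta+1)}\rceil$ and $\eta=C_4n^{-\beta/(2\beta+1)}$. For large $C_4$, both (5.1) and the condition on $N\eta^2$ hold. Since $h\asymp n^{-1/(2\beta+1)}$, inequality (5.3) gives (2.4). Inequality (5.2) gives $M\le Cn^{\mu(\beta)}$. □

*Proof of the upper bound in Theorem 2.2.* Take $\eta=\delta/(6\kappa+L)$ and $N=\lceil16\eta^{-2}\log n\rceil$. For large $C_1$ condition (5.1) holds, and $h\log n\to0$ uniformly in $\delta$.

By (5.5), all complete cycles are regular with probability at least $1-2n^{-3}$. On this event $V=\eta$ after $C\log n$ cycles. By (5.3), all later errors are at most $\delta$, so (2.3) holds. By (5.2) and (1.2),
$$M\le C(\log n)^C\max_{0\le l\le k}\frac1{n^{l(l+1)/2}\,\delta^{\,l^2+2l+2}} .$$
The terms with $l\ge1$ occur in $\Phi_n(\delta)$. The term with $l=0$ is $\delta^{-2}$. It is at most $(\log n)^4\Phi_n(\delta)$ when $n\delta^{2+1/b}\le(\log n)^4$.

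It remains to treat $n\delta^{2+1/b}>(\log n)^4$. Here we let different values of the estimate take turns in using the accumulator. Since $\Sigma(\beta,L)\subset\Sigma(b,L)$, we use the construction for smoothness $b$, for which $k=0$, with the corresponding $\eta$ and $N$. Lengthen its cycle to
$$K=\big\lfloor n\delta^{2+1/b}/(\log n)^3\big\rfloor$$
blocks. Now $h=KN/n\le C\delta^{1/b}/(\log n)^2$. For large $n$ we again have $h^b\le\eta$, and $h\log n\to0$.

There are at most $C/\eta$ pairs $(\Delta,a)$. Divide them into $K$ groups, possibly empty, whose sizes differ by at most one. A pair in group $\nu$ accumulates residuals only during block $\nu$ and keeps the result until the cycle ends. Since $f$ varies by at most $L\eta$ over a cycle, Lemma 5.1 and the proof of (2.3) are unchanged.

At any given index only one group needs an accumulator. States may be relabelled at each index, so
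$$M\le\frac C\eta+C\Big(1+\frac1{K\eta}\Big)N\eta\le C(\log n)^4\Big(\frac1\delta+\frac1{n\,\delta^{4+1/b}}\Big).\qquad\square$$

## 6 Concluding remark

For the quadratic risk (2.2), we have determined the memory only at the optimal rate. For $Cn^{-\beta/(2\beta+1)}\le\delta\le c$ and large $n$, our arguments give
$$c\,J\big(1/(n\delta^2),\delta\big)\le M_n(\delta)\le C\delta^{-1}J\big(1/(n\delta^2),\delta\big).$$
The lower bound follows from (4.1) with $T=\lfloor\delta^{-2}\rfloor$ and $\Lambda=4$. The upper bound follows from (5.2) with $\eta\asymp\delta$ and $N\asymp\delta^{-2}$. Quadratic risk permits rare large errors, during which memory can be used for other purposes, and we do not claim that the formula of Theorem 2.2 holds for it. The exact logarithmic factors in that theorem, and the least memory when the update rule cannot depend on time, are also left open.
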